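# Critical Delays and Closed-Form Parameterizations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The critical curves of a linear delay-differential equation (DDE) with two delays consist of the delays for which there is a purely imaginary eigenvalue. Jarlebring parameterized them with a quadratic eigenvalue problem, which yields a closed form for scalar DDEs. We determine up to which dimension a closed form exists. By a closed form we mean that the frequency and the two exponential terms are expressed by radicals in a parameter, which may be any rational function of these three quantities.

Every two-delay DDE of dimension two has a closed form. Under a regularity condition, satisfied by almost all matrices, we give the formula explicitly. It involves a quartic equation, whereas the eigenvalue problem has degree eight. In each dimension $n\ge3$, almost every two-delay DDE has no closed form.

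## 1 Introduction

When a process reacts to its own past, for instance because a signal needs time to arrive, a natural model is a *delay-differential equation* (DDE). We consider
$$\dot x(t)=A_0x(t)+A_1x(t-h_1)+A_2x(t-h_2),\qquad A_k\in\mathbb R^{n\times n}.\tag{1}$$
A number $s$ is an *eigenvalue* of (1) if
$$M(s,z_1,z_2):=-sI+A_0+A_1z_1+A_2z_2\tag{2}$$
is singular for $z_k=e^{-h_ks}$. As the delays vary, stability can only be gained or lost where there is an imaginary eigenvalue $s=i\omega$. These pairs $(h_1,h_2)$ form the *critical curves*.

Jarlebring [9] parameterizes the critical curves by $\varphi=h_1\omega$, and finds $z_2$ from a quadratic eigenvalue problem with $n^2\times n^2$ matrices. For $n=1$ this gives a closed form, but he observes that the direct extension to matrices is no longer explicit. We ask whether another parameter would do better.

The answer is stated in Section 2.2. For $n=2$ there is a better parameter, which we construct in Section 2.3. For $n\ge3$ and almost all matrices, no rational function of $s,z_1,z_2$ leads to a parameterization by radicals. This is proved in Sections 2.4 and 2.5.

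Earlier work on critical curves falls into two groups. The first gives formulas for special characteristic functions. Gu, Niculescu and Chen [8] treat $p_0(s)+p_1(s)z_1+p_2(s)z_2$. Lin and Wang [12] add a term $p_3(s)z_1z_2$, and An et al. [1] allow delay-dependent coefficients. None of these classes admits the terms $z_1^2$ and $z_2^2$, which occur for general $2\times2$ matrices. To our knowledge no closed form was known in that case.

The second group handles general matrices numerically. Besides [9] it includes the Kronecker summation of Ergenc, Olgac and Fazelinia [6], and the multiparameter eigenvalue methods in [10] and [7].

The notion of closed form used here is that of Zariski [16], who proved that a general curve of genus at least seven has none. His method is to compare the number of branch points with the number of moduli. It was refined by Pirola and Schlesinger [13], who also use a simplicity property of the Jacobian to exclude intermediate curves; see [4] for curves on surfaces. We follow that scheme. Our curves are far from general, and the count leaves two cases open. We settle them with the symmetry between $i\omega$ and $-i\omega$.

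## 2 Results

We first explain the idea and state the main theorem. Dimensions two and three are then treated separately, and a limiting argument completes the proof.

### 2.1 Motivation

We call $q=(i\omega,z_1,z_2)$ a *critical point* if $\omega\in\mathbb R$, $|z_1|=|z_2|=1$ and $M(q)$ is singular. If $\omega\ne0$, the corresponding delays are
$$h_k=\frac{-\operatorname{Arg}z_k+2p_k\pi}{\omega},\qquad p_k\in\mathbb Z.\tag{3}$$
Let $\iota(s,z_1,z_2)=(-s,1/z_1,1/z_2)$. A critical point satisfies $\iota q=\bar q$, and therefore lies on the algebraic set
$$\mathcal C=\{q\in\mathbb C\times(\mathbb C^*)^2:\ \det M(q)=\det M(\iota q)=0\}.\tag{4}$$

For $n=1$, the sum of the two equations is a quadratic equation for $z_2$ in terms of $z_1$. This is the closed form of [9]. For $n=2$, fixing $z_1$ leaves eight solutions in general, and so does fixing $s$.

However, the parameter need not be a coordinate. A nonzero singular $2\times2$ matrix has the form $uw^T$, and we will see that criticality is a bilinear condition on $uu^*$ and $ww^*$. The use of Hermitian rank-one matrices as unknowns is borrowed from [9]. The new step is to take the parameter from the real part of $uu^*$, which lowers the degree to four. To show that no similar device works for $n\ge3$, we need a property of the curve itself.

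### 2.2 Main results

**Definition 1.** An irreducible complex curve $\Gamma$ is *solvable* if it has a nonconstant rational function $t$ such that its coordinates can be expressed by radicals over $\mathbb C(t)$. Equivalently, the Galois closure of $\mathbb C(\Gamma)/\mathbb C(t)$ has a solvable group.

The closed form in [9] corresponds to $t=z_1$, and those in [8, 12] to $t=s$. A finite list of numbers is called *generic* if it is algebraically independent over $\mathbb Q$. The triples $(A_0,A_1,A_2)$ whose entries are not generic form a set of Lebesgue measure zero.

**Theorem 2.**

*(a) If $n\le2$, then every one-dimensional component of $\mathcal C$ is solvable.*

*(b) If $n\ge3$ and $(A_0,A_1,A_2)$ is generic, then $\mathcal C$ is a curve and none of its components is solvable.*

An algebraic function which can be written with exponentials, logarithms and integrals has a solvable monodromy group [11]. Hence (b) also excludes formulas for $s,z_1,z_2$ in terms of $t$ which use these operations, including trigonometric functions and their inverses.

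### 2.3 Dimension two

Let $n=2$, put $A_3=I$, and suppose that $A_0,\dots,A_3$ are linearly independent. Let $D_0,\dots,D_3$ be the dual basis, $\operatorname{tr}(D_j^TA_k)=\delta_{jk}$, and let $J=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$.

For $q\in\mathcal C$ we can write $M(q)=uw^T$ and $M(\iota q)=u'w'^T$ with nonzero vectors. The coordinates of these matrices in the basis $A_k$ are
$$x_k=u^TD_kw,\qquad y_k=u'^TD_kw',$$
so that $x=(1,z_1,z_2,-s)$ and $y=(1,1/z_1,1/z_2,s)$. We split
$$uu'^T=U+i\alpha J,\qquad ww'^T=W+i\beta J,$$
with $U$ and $W$ symmetric. Both products are singular, so $\alpha^2=\det U$ and $\beta^2=\det W$.

We have $x_jy_k=\operatorname{tr}\big((U-i\alpha J)D_j(W+i\beta J)D_k^T\big)$. Exchanging primed and unprimed vectors changes the signs of $\alpha$ and $\beta$. Consequently,
$$e_{jk}:=\tfrac12(x_jy_k+x_ky_j)=\operatorname{tr}(UD_jWD_k^T)+\alpha\beta\operatorname{tr}(JD_jJD_k^T).\tag{5}$$
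The form of $x$ and $y$ gives
$$e_{11}=e_{00},\qquad e_{22}=e_{00},\qquad e_{03}=0.\tag{6}$$
If $\alpha\beta$ occurs in (6), Gaussian elimination turns (6) into
$$B_1(U,W)=0,\qquad B_2(U,W)=0,\qquad B_3(U,W)=\alpha\beta.\tag{7}$$
Here the $B_j$ are real bilinear forms on the symmetric matrices, and we regard them as $3\times3$ matrices.

We call the triple *regular* if $A_0,\dots,A_3$ are independent, $\alpha\beta$ occurs in (6), and $\det(\lambda B_1+\mu B_2)$ has three distinct zeros in $\mathbb P^1(\mathbb C)$. One of these zeros is real, so we may assume that $B_1$ is singular. It has rank two because the zero is simple. Choose bases $U^0,U^1,U^2$ and $W^0,W^1,W^2$ of the real symmetric matrices in which $B_1=\operatorname{diag}(0,1,-1)$. The first two equations of (7) are then solved by
$$\begin{aligned}U&=\xi U^0+U^1+tU^2,\\ W&=B_2(U,W^0)\,(tW^1+W^2)-B_2(U,tW^1+W^2)\,W^0.\end{aligned}\tag{8}$$
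For $t=\infty$ we replace $U^1+tU^2$ by $U^2$, and $tW^1+W^2$ by $W^1$. Both matrices in (8) have degree at most one in $\xi$. Hence the square of the third equation,
$$B_3(U,W)^2=\det U\det W,\tag{9}$$
has degree at most four in $\xi$.

**Theorem 3.** *Let the triple be regular and $t\in\mathbb R\cup\{\infty\}$. Let $\xi$ be a real root of (9) for which $W\neq0$, $\det U\ge0$ and $\det W\ge0$. Choose real $\alpha,\beta$ with*
$$\alpha^2=\det U,\qquad\beta^2=\det W,\qquad\alpha\beta=B_3(U,W).$$
*Let $u$ and $w$ be nonzero columns of $U+i\alpha J$ and $W+i\beta J$. Then $u^TD_0w\ne0$, and*
$$i\omega=-\frac{u^TD_3w}{u^TD_0w},\qquad z_1=\frac{u^TD_1w}{u^TD_0w},\qquad z_2=\frac{u^TD_2w}{u^TD_0w}\tag{10}$$
*is a critical point. Every critical point arises in this way, unless its matrix $U$ is one of the three left eigenvectors of $\lambda B_1+\mu B_2$.*

**Proof.** The matrix $U+i\alpha J$ is Hermitian of rank one, so it equals $uu'^T$ with $u'$ a nonzero real multiple of $\bar u$. The same holds for $W+i\beta J$. Thus $y$ is a nonzero real multiple of $\bar x$, and (6) reads
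$$|x_0|=|x_1|=|x_2|,\qquad\operatorname{Re}(x_3\bar x_0)=0.$$
If $x_0=0$, then $uw^T=x_3I$, which is impossible. Hence (10) gives $\omega\in\mathbb R$ and $|z_k|=1$, and $M=uw^T/x_0$ is singular.

Conversely, at a critical point we take $u'=\bar u$ and $w'=\bar w$. Then $U,W,\alpha,\beta$ are real and satisfy (7), with $U,W\ne0$. Suppose that $U$ is not an eigenvector. Then it is not a multiple of $U^0$, and $B_1(U,\cdot)$ and $B_2(U,\cdot)$ are independent. So $U$ and $W$ are given by (8) up to real factors, and (9) holds. $\square$

If $U$ is an eigenvector, the first two equations of (7) confine $W$ to a plane, and (9) is a quadratic equation for $W$. The remaining critical points are then given by (10) as before.

Geometrically, (8) amounts to projecting a plane sextic from a double point. This is a classical source of radical parameterizations, see [15, Corollary 3.3].

### 2.4 A family of dimension three

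We now study characteristic functions $a(1,s,z_2)+z_1b(1,s,z_2)$, where $a$ is a cubic form and $b$ is a quadratic form. Section 2.5 shows that they come from complex $3\times3$ matrices. Throughout this section the 16 coefficients of $a$ and $b$ are generic, and the notation is independent of Section 2.3.

The points $x=(1:s:z_2)$, $y=(1:-s:1/z_2)$ fill the part $x_0y_0\ne0$ of the surface
$$T=\{(x,y)\in\mathbb P^2\times\mathbb P^2:\ x_0y_0=x_2y_2,\ \ x_0y_1+x_1y_0=0\}.$$
This complete intersection is singular only at $x=y=(0:1:0)$, so it is normal and irreducible. The hyperplane classes of the two factors satisfy $H_1^2=H_2^2=1$ and $H_1H_2=2$ on $T$. The involution $\iota$ exchanges $x$ and $y$. Its fixed points are the singular point and $x=y=(1:0:\pm1)$.

Eliminating $z_1$ from (4) gives the curve
$$C:\quad a(x)a(y)=x_0y_0\,b(x)b(y)\tag{11}$$
in $T$. Multiplying the right-hand side by $\lambda$ and letting $\lambda\to0$ degenerates $C$ to $E\cup\iota E$, where $E=\{a(x)=0\}\subset T$.

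**Lemma 4.** *The curve $E$ is smooth of genus one and misses the fixed points of $\iota$. It meets $\iota E$ transversally in 18 points, at which $x_0y_0b(x)b(y)\ne0$. No nonzero divisor supported on these points is principal on $E$.*

**Proof.** The projection $(x,y)\mapsto x$ from $T$ to $\mathbb P^2$ is an isomorphism except above $(0:1:0)$ and $(0:0:1)$. So $E$ is isomorphic to the generic plane cubic $a=0$, and it misses the fixed points. Also $E\cdot\iota E=9H_1H_2=18$.

Let $a$ vary. The pairs $(a,q)$ with $q\ne\iota q$ and $a(x)=a(y)=0$ form a vector bundle over the non-fixed points of $T$. Its total space is smooth and irreducible of dimension 10, which is also the dimension of the space of cubics. For generic $a$, the intersection is therefore transversal and avoids any curve chosen independently of $a$.

Next consider the triples $(a,q,q')$, where $q$ and $q'$ are two such points with $x_0y_0\ne0$, and $q'\neq q,\iota q$. The points $x,y,x',y'$ are distinct, so they impose independent conditions on cubics. These triples again form an irreducible variety.

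It follows that the Galois group of the 18 points over $\mathbb Q(a)$ has exactly three orbits on ordered pairs. Hence $\mathbb Q^{18}$ is a sum of three inequivalent irreducible representations: the constant vectors, the $\iota$-odd vectors, and the $\iota$-even vectors with sum zero.

The principal divisors span an invariant subspace. If it were nonzero, one of the divisors
$$q-\iota q,\qquad q+\iota q-q'-\iota q'$$
would have finite order. By irreducibility, this would hold for every triple $(a,q,q')$ with $a$ a smooth cubic. Now take $q,q'$ with $(s,z_2)=(1,1),(1,-1)$. No three of $x,y,x',y'$ are collinear, so a projective transformation moves any four points in general position on a smooth cubic to them. We can choose these four points so that both divisors have infinite order, a contradiction. $\square$

**Lemma 5.** *The curve $C$ is smooth and irreducible of genus 19, the involution $\iota$ acts freely on it, and $C'=C/\iota$ has genus 10. Neither curve has a nonconstant function of degree less than 6. As $a$ and $b$ vary, each of the two curves moves in a family with at least 14 moduli.*

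**Proof.** By Lemma 4, the degeneration above smooths all 18 nodes of $E\cup\iota E$ and avoids the fixed points. The genus of $C$ is thus $1+1+17=19$, and that of $C'$ is 10.

The map
$$(x,y)\mapsto xy^T+yx^T=\begin{pmatrix}w&0&c\\0&u&v\\c&v&w\end{pmatrix}$$
identifies $T/\iota$ with the singular cubic surface
$$\Sigma:\quad G:=u(w^2-c^2)-v^2w=0.$$
Symmetric forms of bidegree $(3,3)$ are spanned by the forms $P^3+Q^3$, where $P=\ell(x)\ell'(y)$ and $Q=\ell'(x)\ell(y)$ with $\ell,\ell'$ linear. Since $P^3+Q^3=(P+Q)^3-3PQ(P+Q)$, they are cubics in the entries of $xy^T+yx^T$. So $C'$ is the complete intersection of $\Sigma$ and another cubic, and its canonical bundle is $\mathcal O(2)$.

By Riemann–Roch, a general fibre of a nonconstant function on $C'$ imposes dependent conditions on quadrics. If the fibre has at most five points, four of them must be collinear. Their line then lies in both cubics, which is impossible. For $C$ we use a standard fact:

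(∗) *If $X\to Y$ is a nonconstant map of curves and $X$ has a nonconstant function of degree $d$, then $Y$ has one of degree at most $d$.*

Indeed, one may take a nonconstant coefficient of its characteristic polynomial over $\mathbb C(Y)$.

We turn to the moduli. We first show that $(a,b)\mapsto a(x)a(y)-x_0y_0b(x)b(y)$, as a map to forms on $T$, has an injective derivative. Suppose that
$$\dot a(x)a(y)+a(x)\dot a(y)=x_0y_0\,g,\qquad g=\dot b(x)b(y)+b(x)\dot b(y).$$
Then $g$ is a symmetric form of bidegree $(2,2)$ vanishing at the 18 nodes. Such forms have degree 18 on $E$. A nonzero one cannot vanish on $E$, since it would vanish on $E+\iota E\sim3(H_1+H_2)$. So all these forms are multiples of a single form $g_0$, which depends only on $a$.

Suppose $g_0\neq0$. By the argument in Lemma 4, the equations $b(x)=b(y)=0$ have eight solutions, none of them on the curve $g_0=0$. Since $g$ vanishes at these points, $g=0$, as is also the case if $g_0=0$. Then $\dot b$ vanishes on the conic $b=0$, so it is a multiple of $b$, and $g=0$ forces $\dot b=0$. In the same way $\dot a=0$. The curves $C'\subset\Sigma$ therefore form a family of dimension 15.

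It remains to show that an isomorphism class has dimension at most one in this family. The embedding of $C'$ is given by the complete linear system of a square root of the canonical bundle. Hence the members isomorphic to $C'$ fall into finitely many projective equivalence classes.

If $\gamma C'\subset\Sigma$ with $\gamma\in PGL_4$, then $\gamma^{-1}\Sigma$ is a singular member of the pencil of cubics through $C'$. The base curve of this pencil is smooth, so by Bertini's theorem only finitely many members are singular. Thus $\gamma$ lies in finitely many cosets of the stabilizer of $\Sigma$.

The Lie algebra of the stabilizer is the space of relations
$$L_1(w^2-c^2)+L_2\,vw+L_3\,uc+L_4(2uw-v^2)=0$$
between the partial derivatives of $G$, with linear coefficients $L_j$. One relation is $4uG_u+vG_v-2cG_c-2wG_w=0$. Reducing any relation modulo $w$ gives $L_4\equiv0$ and $(L_1,L_3)\equiv\kappa(u,c)$ for a constant $\kappa$. After subtracting a multiple of the known relation, $L_1,L_3,L_4$ are multiples of $w$. Dividing by $w$ and reducing modulo $v$ shows that they vanish. So the stabilizer has dimension one, and $C'$ has at least 14 moduli. The same holds for $C$, which has only finitely many involutions. $\square$

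**Lemma 6.** *A nonconstant map from $C$ to a smooth curve of positive genus is an isomorphism or the quotient by $\iota$.*

**Proof.** We use standard properties of semistable reduction [3, Chapters 7 and 9]. In the degeneration to $E\cup\iota E$, the Jacobian of $C$ specializes to an extension $\mathcal J_0$ of $E\times\iota E$ by a torus. The characters of the torus are the divisors of degree zero supported on the nodes. A character extends to $\mathcal J_0$ only if its divisor is principal on $E$. By Lemma 4, $\mathcal J_0$ has no nontrivial character.

Suppose the Jacobian of $C$ had three or more simple isogeny factors. After a finite base change, the decomposition would specialize to one of $\mathcal J_0$. The abelian part of $\mathcal J_0$ has dimension two, so one factor would specialize to a torus. This would give a nontrivial character.

Hence the even and odd parts of the Jacobian under $\iota$, of dimensions 10 and 9, are simple. They are its only proper nonzero abelian subvarieties.

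A curve of positive genus covered by $C$ thus has genus at least 9, and by Riemann–Hurwitz the degree of the map is at most two. If it is two, the covering involution $\tau$ acts as $+1$ on one part and as $-1$ on the other. So $\tau\iota$ acts as $\pm1$ on the Jacobian. The minus sign would make $C$ hyperelliptic, contrary to Lemma 5. Therefore $\tau=\iota$. $\square$

We need the following classical fact, see [13, Propositions 2.1 and 2.2]. A primitive solvable permutation group of degree $d$ is a group of affine maps of $\mathbb F_p^k$, where $d=p^k$, and the stabilizer of the origin acts irreducibly. In particular, each element other than the identity moves at least $d-d/p$ points.

**Theorem 7.** *The curve $C$ is not solvable.*

**Proof.** Suppose that $t$ is as in Definition 1. Take a maximal chain of fields from $\mathbb C(t)$ to $\mathbb C(C)$, and consider the first field of positive genus together with its predecessor. By Lemmas 5 and 6, we obtain a map $f:X\to\mathbb P^1$ of degree $d\ge6$ with primitive solvable monodromy group, where $X$ is $C$ or $C'$. Let $f$ have $r$ branch points, which we may assume finite.

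For a branch point $\nu$ and a holomorphic quadratic differential $\psi$ on $X$, put
$$\sigma_\nu(\psi)=\sum_{f(q)=\nu}\operatorname{Res}_q\frac{\psi}{df}.$$
First-order deformations of $X$ are linear functionals on the quadratic differentials. Moving $\nu$ reglues the discs above it by the vector field $\partial/\partial f$, so the resulting deformation is $\sigma_\nu$ up to a constant factor [14], [2, Chapter XI]. The residue theorem for $f^j\psi/df$ gives $\sum_\nu\nu^j\sigma_\nu=0$ for $j=0,1,2$. Hence the $\sigma_\nu$ span a space of dimension at most $r-3$.

The pair $(X,f)$ is defined over a finitely generated extension of $\mathbb Q(a,b)$. It is therefore a generic member of a family of coverings with constant ramification type, whose base dominates the space of all $(a,b)$. By Lemma 5, the span of the $\sigma_\nu$ contains a 14-dimensional space $\Theta$ of deformations obtained by varying $a$ and $b$. Thus $r\ge17$.

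Let $m_\nu=d-\#f^{-1}(\nu)$. Then $m_\nu\ge(d-d/p)/2$, and equality requires the local monodromy to be a product of disjoint transpositions. By Riemann–Hurwitz,
$$17\min_\nu m_\nu\le\sum_\nu m_\nu=2g(X)-2+2d\le36+2d.\tag{12}$$
This gives $d\le9$ for odd $p$, and $d\le16$ for $p=2$.

For $d=7$ we have $m_\nu\ge3$, which violates (12). For $d=8$, an irreducible solvable subgroup of $GL_3(\mathbb F_2)$ has order 7 or 21. So a local monodromy either has no fixed point, or has order 3 or 7 and moves at least four points. In both cases $m_\nu\ge4$, which again violates (12).

We are left with $d=9$, $m_\nu\ge3$ and with $d=16$, $m_\nu\ge4$. In both cases (12) forces $X=C$. The deformations in $\Theta$ preserve $\iota$, so they vanish on the space $Q^-$ of quadratic differentials with $\iota^*\psi=-\psi$. Consequently,
$$\dim\operatorname{span}\{\sigma_\nu|_{Q^-}\}\le r-17.\tag{13}$$

Let $Z_\nu$ be the set of ramification points above $\nu$. Consider a combination of some $\sigma_\nu$, with nonzero coefficients, which vanishes on $Q^-$. Suppose that the union $Z$ of the corresponding sets $Z_\nu$ consists of at most six simple ramification points. We claim that $\iota Z=Z$.

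If not, pick $q\in Z$ with $\iota q\notin Z$. Since $\#(Z\cup\iota Z)<36$, Riemann–Roch provides a $\psi$ which vanishes at every point of $Z\cup\iota Z$ except $q$. Then $\psi-\iota^*\psi\in Q^-$ vanishes at every point of $Z$ except $q$. At a simple ramification point the residue is a nonzero multiple of the value of the quadratic differential. So the combination does not vanish on $Q^-$, and the claim follows.

If $d=16$, then (12) is an equality. Hence $r=17$ and each $Z_\nu$ consists of four simple ramification points. By (13) and the claim, each $Z_\nu$ is invariant. The function $f-f\circ\iota$ then has at least 68 zeros and at most 32 poles, so it is zero. Thus $f$ factors through $C'$, contradicting primitivity.

If $d=9$, then $\sum m_\nu=54$. Hence $r\le18$, and at least 14 of the sets $Z_\nu$ consist of three simple ramification points. Take three of them, $Z_1,Z_2,Z_3$. None is invariant, because $\iota$ acts freely and three is odd. By (13), any two of the corresponding functionals are dependent on $Q^-$. The claim shows that $Z_1\cup Z_2$ and $Z_1\cup Z_3$ are invariant. Their intersection $Z_1$ is then invariant as well, a contradiction. $\square$

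### 2.5 Generic and special matrices

Two lemmas transfer solvability from generic matrices to special ones. The matrices may now be complex.

**Lemma 8.** *Fix $n$. For a generic triple, all components of $\mathcal C$ are curves. Any two such components, of the same or of different generic triples, are related by a field automorphism of $\mathbb C$.*

**Proof.** The set of all $(A_0,A_1,A_2,q)$ satisfying (4) is defined by two equations, so its components have codimension at most two. If $(z_1,z_2)\notin\{\pm1\}^2$, the affine map from the triple to $(M(q),M(\iota q))$ is onto. Since the determinant is irreducible, this part of the set is irreducible of codimension two. The remaining part has codimension at least three.

The whole set is thus irreducible of dimension $3n^2+1$, and it is defined over $\mathbb Q$. The components of its generic fibre are therefore Galois conjugate curves. Finally, any two generic triples are related by an automorphism of $\mathbb C$. $\square$

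We denote the residue field of a valued field $L$ by $\tilde L$.

**Lemma 9.** *Let $\Gamma$ be a one-dimensional component of $\mathcal C$ for any complex triple $A^0$. Let $K$ be the algebraic closure of $\mathbb C(\epsilon)$, which is isomorphic to $\mathbb C$ as a field. There is a generic triple over $K$, a component of its curve with function field $L$, and a valuation on $L$ with the following properties.*

*(i) The functions $s,z_1,z_2$ reduce to the coordinates on $\Gamma$, so that $\tilde L\supset\mathbb C(\Gamma)$. Equality holds if the equations in (4) have independent gradients at some point of $\Gamma$.*

*(ii) For $t\in L\setminus K$, the residue field of $K(t)$ is a rational function field over $\mathbb C$.*

**Proof.** Take a generic triple $A^1$. Then $(1-\epsilon)A^0+\epsilon A^1$ is a generic triple over $K$. For this triple, (4) defines a set in $(\epsilon,q)$-space whose components have dimension at least two. Let $S$ be one containing $\{0\}\times\Gamma$. Since $\Gamma$ is a component of the fibre $\epsilon=0$, the set $S$ is a surface on which $\epsilon$ is not constant.

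Take the order of vanishing along a curve above $\Gamma$ in the normalization of $S$, and extend this valuation to a compositum $L=K\,\mathbb C(S)$. This gives the inclusion in (i). If the gradients are independent, the completion of $\mathbb C(S)$ is $\mathbb C(\Gamma)((\epsilon))$. By Puiseux's theorem $L$ then lies in $\bigcup_N\mathbb C(\Gamma)((\epsilon^{1/N}))$, and equality follows.

For (ii), note that $K$ and $L$ both have value group $\mathbb Q$, and that $\tilde K=\mathbb C$. The residue field of $K(t)$ is transcendental over $\mathbb C$, because $\tilde L$ is finite over it. Every element of $K(t)$ of value zero is a quotient of products of constants and linear polynomials, each of value zero. So some linear polynomial $t'$ has a transcendental residue. The value of a polynomial in $t'$ is then the least value of its coefficients. Hence the residue of $t'$ generates the residue field of $K(t)$. $\square$

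**Proof of Theorem 2(a).** The case $n=1$ is contained in the case $n=2$, by taking multiples of the identity. In Example 10 below, the triple is regular and (9) is not an identity in $\xi$ and $t$. Both properties persist under small perturbations, so they hold for some real generic triple.

On a component of its curve, let $F$ be the field generated by the ratios of the entries of $U$ and the ratios of the entries of $W$. By (5) and (7), $F$ contains all $e_{jk}=e_{jk}/e_{00}$. These functions determine $q$ up to $\iota$, because a product of two linear forms determines its factors.

We claim that $F$ has degree at most four over a rational function field. If $U$ is constant up to scale, then $W$ lies in a fixed plane, and $F$ is rational. Otherwise $U$ determines $W$ up to scale. If $U$ then stays in a fixed plane, $F$ is again rational. In the remaining case $t$ is nonconstant, $F=\mathbb C(t,\xi)$, and (9) proves the claim. By Lemma 8, such a field $F$ exists for every component of every generic triple.

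Now let the triple and $\Gamma$ be arbitrary, and take $F\subset L$ with $L$ as in Lemma 9. Degrees do not increase on passing to residue fields, so $\tilde F$ has degree at most four over a rational function field. By (∗), the same holds for its subfield generated by the functions $e_{jk}$ on $\Gamma$. The field $\mathbb C(\Gamma)$ has degree at most two over this subfield. Hence $\Gamma$ is solvable. $\square$

**Proof of Theorem 2(b).** We first realize the curve $C$ of Section 2.4. Write $b=\ell_1\ell_3-\ell_2^2$ with independent linear forms $\ell_j$. For further linear forms $\ell_0,f_j,g_j$ we have
$$\det\begin{pmatrix}\ell_0+z_1&f_1&f_2\\g_1&\ell_1&\ell_2\\g_2&\ell_2&\ell_3\end{pmatrix}=(\ell_0+z_1)b-R,$$
where $R=f_1g_1\ell_3-(f_1g_2+f_2g_1)\ell_2+f_2g_2\ell_1$.

On the conic $(\ell_1,\ell_2,\ell_3)=(1,\tau,\tau^2)$ we have $R=(f_1\tau-f_2)(g_1\tau-g_2)$, a product of two arbitrary cubics in $\tau$. We can therefore arrange that $R=-a$ on the conic, and choose $\ell_0$ with $a+R=\ell_0b$. The determinant is then $a+z_1b$.

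Evaluate all forms at $(1,s,z_2)$. The coefficient matrix of $s$ has determinant $a(0,1,0)\ne0$. Multiplying by minus its inverse gives a matrix of the form (2). We pad $A_0,A_1,A_2$ with zeros to size $n\times n$, which multiplies the determinant by $(-s)^{n-3}$.

For this triple, consider the points where $s\,a(x)b(x)\ne0$. There the first equation in (4) gives $z_1=-a(x)/b(x)$, and the second becomes (11). Since $C$ is smooth, $\mathcal C$ has a component $\Gamma$ birational to $C$, and the gradients are independent at its general point.

Suppose that some component of some generic triple of size $n$ were solvable. By Lemma 8, the field $L$ of Lemma 9 would lie in a solvable Galois extension of some $K(t)$. The corresponding extension of residue fields is Galois, and its group is a quotient of the decomposition group [5, Section 5.2], hence solvable. By (i) and (ii), $\Gamma$ would be solvable. This contradicts Theorem 7. $\square$

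### 2.6 Notes on computation

For a regular $2\times2$ triple, the critical curves are generated as follows.

1. Compute the matrices $D_k$ and the forms $B_j$.
2. Find a real zero of the cubic $\det(\lambda B_1+\mu B_2)$, and the bases $U^j,W^j$.
3. For each $t$, solve (9) and keep the roots admitted by Theorem 3.
4. Evaluate (10) and (3).

The first two steps are done only once. Since they involve nothing beyond a cubic equation, the parameterization is by radicals in the matrix entries as well as in $t$.

## 3 Examples

**Example 10 ($n=2$).** Let
$$A_0=\begin{pmatrix}-1&1\\-1&-1\end{pmatrix},\quad A_1=\begin{pmatrix}-1&0\\0&-3\end{pmatrix},\quad A_2=\begin{pmatrix}-3&1\\1&-3\end{pmatrix}.$$
Then $\det M=(s+1+2z_1+3z_2)^2+1-z_1^2-z_2^2$, which is not of the type treated in [8, 12]. The dual basis is
$$2D_0=J,\quad2D_1=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\quad2D_2=\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad2D_3=\begin{pmatrix}3&4\\2&-1\end{pmatrix}.$$
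In the basis $I,2D_1,2D_2$, used for both $U$ and $W$, we find
$$B_1=\operatorname{diag}(0,1,-1),\quad B_2=\begin{pmatrix}1&-3&2\\3&0&1\\-2&-1&-1\end{pmatrix},\quad B_3=\operatorname{diag}(0,-1,0).$$
Here $\det(\lambda B_1+\mu B_2)=-\mu(\lambda+2\mu)(\lambda+4\mu)$, so the triple is regular. Regularity is a Zariski open condition, and hence it holds for almost all triples.

Put $P=\xi+3-2t$ and $Q=(2-3t)\xi+1-t-t^2$. In coordinates, (8) reads $U=(\xi,1,t)$ and $W=(-Q,tP,P)$. The quartic is
$$(\xi^2-1-t^2)\big(Q^2-(1+t^2)P^2\big)=t^2P^2.$$
For $t=0$ it becomes $(\xi^2-1)(\xi-2)(3\xi+4)=0$. The admissible roots are $\xi=2$ and $\xi=-4/3$. Up to complex conjugation, they give
$$(\omega,z_1,z_2)=\big(\sqrt3,\,-1,\,e^{-i\pi/3}\big)\quad\text{and}\quad\Big(\sqrt7,\,1,\,\frac{-3-i\sqrt7}{4}\Big).$$
For instance, at $h_1=\pi/\sqrt3$ and $h_2=\pi/(3\sqrt3)$ the DDE has the eigenvalue $i\sqrt3$ with eigenvector $(1,1)^T$.

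**Example 11 ($n=3$).** Let $A_0=-I$, $A_1=\operatorname{diag}(-1,0,0)$ and $A_2=\operatorname{diag}(-\frac12,0,0)$. The first component is the scalar example in [9]. Add $\delta e^{\sqrt p}$ to the 27 entries, using a different prime $p$ for each, where $\delta\ne0$ is rational. The resulting triple is generic by the Lindemann–Weierstrass theorem.

For $\delta=0$, the matrix $A_0+A_1z_1+A_2z_2$ has the simple eigenvalue $i\sqrt3/2$ at $z_1=e^{-2\pi i/3}$, $z_2=-1$. Its real part has a nonzero derivative with respect to $\operatorname{Arg}z_1$. So for small $\delta$ the DDE has an arc of critical points. By Theorem 2(b), no piece of this arc has a closed form in the sense of Definition 1.

## 4 Conclusions

For DDEs with two delays, the scalar closed form of [9] extends to all systems of dimension two, once a suitable parameter is chosen. For generic systems of dimension three or more, no rational function of the frequency and the exponential terms gives a parameterization by radicals.

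The negative result does not apply to structured systems such as those in [8, 12], which have closed forms in every dimension. It also leaves open parameterizations in which the parameter is not a rational function of the point on the curve. Whether such parameterizations always exist is a question raised by Zariski, see [13].
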